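# A Complexity Dichotomy for Convex Quadratic Problems with Relaxed Generalized Semi-Continuous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** A generalized semi-continuous variable ranges over a finite union of intervals, possibly with a fixed charge on each. We ask how far such restrictions must be relaxed before a polynomial-time algorithm can match the optimal value of the unrelaxed problem. For convex quadratic objectives with spectrum in $[1/\kappa,1]$ and no coupling constraints, we answer this for every fixed finite family of restrictions and relaxations. A one-dimensional Gaussian inequality defines a critical number $\kappa^*$. If $\kappa\le\kappa^*$, a randomized method matches the optimal value in expectation, up to an arbitrarily small additive error. If $\kappa>\kappa^*$, the task is NP-hard. We evaluate $\kappa^*$ in three cases without charges. Lowering minimum transaction levels by a factor $\theta$ gives exactly $1/\theta$. Narrowing the gaps of a bounded set about their midpoints by a factor $w\to0$ gives asymptotically $2.61\ldots\,w^{-2}$. Narrowing a single gap in the real line gives asymptotically $\sqrt{2\pi/3}\,w^{-3}$, and here we determine the whole threshold curve.

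**Keywords** Semi-continuous variables · Minimum transaction levels · Proximal step · Semidefinite relaxation · Hardness of approximation

## 1 Introduction

This paper compares the problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+\sum_{j=1}^n q_j(x_j) \tag{1}$$

with a more permissive problem

$$\min_{y\in\mathbb R^n}\ \hat F(y)=f(y)+\sum_{j=1}^n \hat q_j(y_j),\qquad \hat q_j\le q_j. \tag{2}$$

The common objective has rational data and satisfies

$$f(x)=\tfrac12(x-\bar x)^\top Q(x-\bar x),\qquad \kappa^{-1}I\preceq Q\preceq I,\qquad 1<\kappa<\infty. \tag{3}$$

Each $q_j$ and each $\hat q_j$ is a *rule*, that is, a function

$$q(t)=\min\{\lambda_l:\ t\in I_l\},\qquad \min\emptyset=+\infty, \tag{4}$$

given by a nonempty finite list of closed intervals $I_l$ and rational charges $\lambda_l\ge0$. The intervals have rational or infinite endpoints and may be single points. The pairs $(q_j,\hat q_j)$ are taken from a fixed finite family $\mathcal R$. When all charges vanish, $f$ can be rescaled freely, and (3) is just a bound on the condition number.

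Rules include the generalized semi-continuous variables of Teng, Yang, Yu and Song [1], which range over $\{0\}\cup\bigcup_l[a_l,b_l]$, with or without a penalty $\lambda\|x\|_0$. The method of [1] is built on the proximal steps of [2]. Under suitable assumptions its accumulation points are KKT points or local minimizers. For (1) this says little about the objective value: if the intervals are disjoint, every choice of one interval per variable yields a local minimizer.

The intervals themselves are often negotiable. A minimum transaction level of one percent, as in the experiments of [1], is a modelling choice. This suggests the following question:

*For which $\mathcal R$ and $\kappa$ can one efficiently find $y$ with $\hat F(y)\le\min F$?*

Much of the work on semi-continuous variables concerns lower bounds for exact methods, notably the perspective reformulations [3,4]. A question like ours has been studied for the support size. Axiotis and Sviridenko [5] match the best $K$-sparse value, up to a small additive error, with $O(\kappa K)$ nonzeros. Lin, Mirrokni and Woodruff [6] exclude $O(\kappa^{1-\gamma}K)$ under a small-set expansion hypothesis. To our knowledge the question has not been considered for the intervals.

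Gaussian rounding of semidefinite relaxations is a standard tool for quadratic problems [7–10]. For the constraints $|x_j|\ge1$ and a homogeneous objective, Luo et al. [8] obtain an approximation ratio $O(n^2)$. The idea of optimizing the map applied to the Gaussian sample is due to Feige and Langberg [11]. O'Donnell and Wu [12] used a minimax argument to match such roundings with hard instances of Max-Cut. General links between convex relaxations and approximability appear in [13] for constraint satisfaction, via unique games, and in [14] for quadratic maximization over convex bodies. Our reduction follows Guruswami et al. [15] and Briët, Regev and Saket [16], who encode Smooth Label Cover in a linear subspace.

We show that each family $\mathcal R$ has a critical number $\kappa^*\in[1,\infty]$, defined by a one-dimensional inequality. For $\kappa\le\kappa^*$, one randomized polynomial-time method achieves $\mathbb E\hat F(y)\le\min F+\varepsilon$. For $\kappa>\kappa^*$, no such method exists unless NP = RP. We then compute $\kappa^*$ for three relaxations without charges, and find three different exponents.

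| Original set | Relaxation | $\kappa^*$ |
|---|---|---|
| any set of the form used in [1] | inner endpoints multiplied by $\theta<1$ | $=\theta^{-1}$ |
| any bounded set with a gap | gaps narrowed about their midpoints by a factor $w$ | $\sim2.61\ldots\,w^{-2}$ as $w\to0$ |
| $\mathbb R\setminus(-1,1)$ | $\mathbb R\setminus(-w,w)$ | $\sim\sqrt{2\pi/3}\,w^{-3}$ as $w\to0$ |

The last case also gives the exact approximation threshold, of order $\kappa^{2/3}$, for minimizing $x^\top Qx$ subject to $|x_j|\ge1$. The model of [1] further allows coupling constraints and a cardinality constraint. Our hardness results do not need them, and our algorithm does not handle them.

Section 2 defines $\kappa^*$. Section 3 presents and analyses the method, and Section 4 proves the matching hardness. Section 5 computes the three thresholds, and Section 6 concludes.

### 1.1 Notation and terminology

We write $t_+=\max\{t,0\}$ and $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. The letter $g$ denotes a standard Gaussian variable, independent of everything else, and $\phi$ is its density. To a rule $q$ we attach twice its Moreau envelope,

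$$d(u)=\min_t\{(t-u)^2+2q(t)\}=\min_l\{\operatorname{dist}(u,I_l)^2+2\lambda_l\}, \tag{5}$$

and likewise $\hat d$ to $\hat q$. Then $d\ge0$, $\sqrt d$ is 1-Lipschitz, and $\hat d\le d$. Throughout,

$$k=\frac1{\kappa-1},\qquad \sigma_0=1-\frac1\kappa=\frac1{1+k}.$$

We often use the identity

$$\min_{x}\{(1-x)^2+kx^2\}=(1-\sigma_0)^2+k\sigma_0^2=1/\kappa. \tag{6}$$

A *gap* of a closed set $D\subseteq\mathbb R$ is a bounded component of $\mathbb R\setminus D$.

## 2 The Gaussian comparison condition

This section introduces the condition that separates the two cases, together with a finite witness of its failure.

**Definition 1** A *test* consists of a pair $(q,\hat q)\in\mathcal R$ and a real random variable $Y$ with finitely many values. We write $c$ for the mean of $Y$ and $\sigma$ for its standard deviation.

**Definition 2** The *Gaussian comparison condition* (GC) holds at $\kappa$ if there is one random variable $S\ge0$, with $\mathbb ES^2\le1$, such that every test satisfies

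$$\mathbb E\,\hat d(c+\sigma Sg)\ \le\ \mathbb E\,d(Y)+k(1-\mathbb ES^2)\sigma^2. \tag{7}$$

We let $\kappa^*$ be the supremum of the $\kappa>1$ at which GC holds, and put $\kappa^*=1$ if there are none.

**Definition 3** An *obstruction* at $\kappa$ consists of a rational $k_1\ge k$ and tests $(q_i,\hat q_i,Y_i)$, $i\in[r]$, with rational values and probabilities, such that $\bar\sigma^2=\frac1r\sum_i\sigma_i^2>0$ and $\hat\Theta>\Theta$, where

$$\Theta=\frac1r\sum_i\mathbb E\,d_i(Y_i)+k_1\bar\sigma^2,\qquad \hat\Theta=\inf_{s\ge0}\Big\{\frac1r\sum_i\mathbb E\,\hat d_i(c_i+s\sigma_ig)+k_1\bar\sigma^2s^2\Big\}. \tag{8}$$

**Theorem 1** *GC holds at $\kappa$ if and only if $\kappa\le\kappa^*$. If $\kappa>\kappa^*$, there is an obstruction at $\kappa$.*

*Proof* For a test $T$ put
$$\Delta_T(s)=\mathbb E\,\hat d(c+s\sigma g)-\mathbb E\,d(Y)+k\sigma^2(s^2-1).$$
Then (7) reads $\int\Delta_T\,d\nu\le0$, where $\nu$ is the law of $S$. The function $\Delta_T$ is continuous, bounded below and $O(1+s^2)$. Hence $\nu\mapsto\int\Delta_T\,d\nu$ is weakly lower semi-continuous. The set $\mathcal N$ of laws on $[0,\infty)$ with second moment at most 1 is weakly compact.

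The right side of (7) is nonincreasing in $\kappa$, so GC holds for all $\kappa<\kappa^*$. Suppose $1<\kappa^*<\infty$, and take admissible laws $\nu_N$ for a sequence $\kappa_N\uparrow\kappa^*$. With $\Delta_T$ evaluated at $\kappa^*$, we have $\limsup_N\int\Delta_T\,d\nu_N\le0$ for every $T$. Any weak limit point therefore satisfies GC at $\kappa^*$.

Now let GC fail at $\kappa$. By compactness, there are finitely many tests, with functions $\Delta_1,\dots,\Delta_r$, that no $\nu\in\mathcal N$ satisfies simultaneously. Put $\Delta_0(s)=s^2-1$ and consider the convex set
$$C=\Big\{\Big(\int\Delta_i\,d\nu\Big)_{i=0}^r:\ \nu\text{ a law on }[0,\infty)\text{ with finite second moment}\Big\}+\mathbb R_+^{r+1}.$$
Its closure does not contain 0. Otherwise we would get a sequence of laws with bounded second moments, and a weak limit point would lie in $\mathcal N$ and satisfy all $r$ tests. Strict separation, applied to point masses, gives $\mu_0,\dots,\mu_r\ge0$ and $\delta>0$ with
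$$\mu_0(s^2-1)+\sum_{i\ge1}\mu_i\Delta_i(s)\ge\delta\qquad\text{for all }s\ge0.$$

A test with $\sigma_i=0$ has $\Delta_i\le0$. Taking $s=1$ thus shows that $\sum_{i\ge1}\mu_i\sigma_i^2>0$. Normalize so that $\sum_{i\ge1}\mu_i=1$, and put $\bar\sigma^2=\sum_{i\ge1}\mu_i\sigma_i^2$ and $k_1=k+\mu_0/\bar\sigma^2$. Then $\hat\Theta>\Theta$, with the weights $\mu_i$ in place of $1/r$.

Both $\Theta$ and $\hat\Theta$ depend continuously on the weights, on $k_1$, and on the values and probabilities of the $Y_i$. For $\hat\Theta$ this holds because $\hat d_i\ge0$ and $k_1\bar\sigma^2>0$ confine the infimum, locally uniformly, to a compact interval. So we may make all these data rational without decreasing $k_1$. Repeating tests then makes the weights equal. ∎

## 3 Gaussian proximal method

In this section we give a method that succeeds whenever GC holds. It does not need to know the law of $S$.

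### 3.1 The relaxation and the method

Choose a rational $B$ that exceeds the moduli of all finite endpoints and is such that every minimizer $x^*$ of (1) lies in $[-B,B]^n$. This is possible with polynomially many bits, since $\|x^*-\bar x\|^2\le2\kappa F(x)$ for every $x$. Let $[a_{jl},b_{jl}]$ be the intersections of the intervals of $q_j$ with $[-B,B]$. We use the moment relaxation

$$\begin{aligned}\min\quad&\tfrac12\operatorname{tr}(QM)-\bar x^\top Qm+\tfrac12\bar x^\top Q\bar x+\textstyle\sum_{j,l}\lambda_{jl}p_{jl}\\ \text{s.t.}\quad&M\succeq mm^\top,\qquad \textstyle\sum_l(p_{jl},m_{jl},v_{jl})=(1,m_j,M_{jj}),\\ &\begin{pmatrix}p_{jl}&m_{jl}\\ m_{jl}&v_{jl}\end{pmatrix}\succeq0,\qquad v_{jl}\le(a_{jl}+b_{jl})m_{jl}-a_{jl}b_{jl}p_{jl}.\end{aligned} \tag{9}$$

The point mass at $x^*$ shows that the optimal value of (9) is at most $\min F$.

Let $u(z)=z-\nabla f(z)$. The proximal step for (2) from $z$ selects, for each $j$, the least index

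$$l_j\in\arg\min_l\ \{\operatorname{dist}(u_j(z),\hat I_{jl})^2+2\hat\lambda_{jl}\} \tag{10}$$

and projects $u_j(z)$ onto $\hat I_{jl_j}$. We call $(l_1,\dots,l_n)$ the *pattern* of $z$.

**Gaussian proximal method.** Let $\varepsilon\in(0,1)$ be given.

1. Find a feasible point of (9) with value $V\le\min F+\varepsilon/2$. Set $\Sigma=M-mm^\top$.
2. Draw $\xi\sim N(0,\Sigma)$.
3. List the patterns that $m+s\xi$ has on open intervals of $s>0$.
4. For each listed pattern, minimize $f$ over $\prod_j\hat I_{jl_j}$. Return the minimizer $y$ with the least value of $\hat F$.

*Remark 1* Step 4 is the end game strategy of [1]. Here the patterns come from a random ray instead of an augmented Lagrangian iteration.

### 3.2 Performance guarantee

**Theorem 2** *Fix $\mathcal R$ and $\kappa\le\kappa^*$. On instances of (1)–(4), the method can be implemented in time polynomial in the input length and $\log(1/\varepsilon)$. It always returns $y$ with $\hat F(y)<\infty$, and*
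$$\mathbb E\hat F(y)\le\min F+\varepsilon.$$

*Proof* Put $G(z)=f(z)-\frac12\|\nabla f(z)\|^2$. Since $Q\preceq I$,

$$f(x)\le G(z)+\tfrac12\|x-u(z)\|^2,\qquad\text{with equality if }x=z. \tag{11}$$

So the proximal step from $z$ has $\hat F$-value at most
$$\Phi(z)=G(z)+\tfrac12\sum_j\hat d_j(u_j(z)),$$
the forward–backward envelope of [18]. By Steps 3 and 4 and the continuity of $\Phi$,

$$\hat F(y)\le\Phi(m+s\xi)\qquad\text{for every }s\ge0. \tag{12}$$

Let $W=I-Q$. The map $u$ has linear part $W$, and $G$ has Hessian $W-W^2$. Put $c_j=u_j(m)$ and $\sigma_j^2=(W\Sigma W)_{jj}$. From $0\preceq W\preceq(1+k)^{-1}I$ we get $W-W^2\succeq kW^2$, and hence

$$\tau:=\operatorname{tr}\big((W-W^2)\Sigma\big)\ge k\sum_j\sigma_j^2. \tag{13}$$

We next build one test per coordinate. If $p_{jl}=0$, the constraints of (9) force $m_{jl}=v_{jl}=0$. Otherwise they say that $m_{jl}/p_{jl}\in[a_{jl},b_{jl}]$, and that $v_{jl}/p_{jl}$ lies between the second moments of two laws with this mean: the point mass and the law supported on $\{a_{jl},b_{jl}\}$. Mixing these laws gives a finitely valued $X_j$ with mean $m_j$, variance $\Sigma_{jj}$, and $\mathbb Eq_j(X_j)\le\sum_l\lambda_{jl}p_{jl}$.

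Let $x=m+\xi$. Let $\beta_j$ be the regression coefficient of $u_j(x)$ on $x_j$, taken to be 0 if $\Sigma_{jj}=0$. With an independent uniform sign, set
$$Y_j=c_j+\beta_j(X_j-m_j)\pm\sqrt{\sigma_j^2-\beta_j^2\Sigma_{jj}}.$$
The pairs $(X_j,Y_j)$ and $(x_j,u_j(x))$ have the same first and second moments. Using the equality case of (11), and then (5), we obtain

$$\begin{aligned}V=\mathbb Ef(x)+\sum_{j,l}\lambda_{jl}p_{jl}&\ge G(m)+\frac\tau2+\frac12\sum_j\mathbb E\big[(X_j-Y_j)^2+2q_j(X_j)\big]\\ &\ge G(m)+\frac\tau2+\frac12\sum_j\mathbb E\,d_j(Y_j).\end{aligned} \tag{14}$$

Take $S$ as in GC, independent of $\xi$. By (12), (7), (13) and (14),
$$\begin{aligned}\mathbb E\hat F(y)\le\mathbb E\Phi(m+S\xi)&=G(m)+\frac\tau2\,\mathbb ES^2+\frac12\sum_j\mathbb E\,\hat d_j(c_j+\sigma_jSg)\\ &\le G(m)+\frac\tau2\,\mathbb ES^2+\frac12\sum_j\mathbb E\,d_j(Y_j)+\frac\tau2(1-\mathbb ES^2)\le V.\end{aligned}$$

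It remains to check the implementation. In (9), the constraints of a one-point interval $\{a\}$ amount to $p\ge0$ and $(p,m,v)=p(1,a,a^2)$. A coordinate whose domain is one point can be eliminated. After these reductions, consider the product law that weights the intervals equally and is uniform on each. Its moments form a strictly feasible rational point of polynomial size. The feasible set is bounded, so the ellipsoid method [19] carries out Step 1.

In Step 2 we use a rational $\tilde\xi$, coupled with $\xi$ so that $\mathbb E\|\xi-\tilde\xi\|^2\le2^{-N}$. This takes time polynomial in $N$ and the size of $\Sigma$. We have
$$|\Phi(z)-\Phi(z')|\le C(1+\|z\|+\|z'\|)\|z-z'\|$$
with $\log C$ polynomially bounded. Since $\mathbb ES^2\le1$, a polynomial $N$ ensures that $\mathbb E\Phi(m+S\xi)$ changes by at most $\varepsilon/2$.

The functions compared in (10) are piecewise quadratic in $s$, with at most three pieces each. The pattern therefore changes at $O(n)$ points. These are roots of rational polynomials of degree at most two, and they can be sorted exactly. Step 4 solves $O(n)$ convex quadratic programs, each in polynomial time [20]. ∎

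## 4 Hardness analysis

We now turn an obstruction into a reduction. An instance of Smooth Label Cover consists of a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{ev}:[R]\to[R']$, one for each endpoint $v$ of each edge $e$. A labeling $L:\mathcal V\to[R]$ *satisfies* $e=vv'$ if $\pi_{ev}(L(v))=\pi_{ev'}(L(v'))$.

**Lemma 1** ([15]; see [16, Theorem 2.1]) *For all $\zeta,\gamma>0$ there are integers $R,R',t$, with $t$ depending only on $\zeta$, for which it is NP-hard to distinguish the following cases.*

- *YES: some labeling satisfies all edges.*
- *NO: every labeling satisfies less than a fraction $\zeta$ of the edges.*

*This holds for instances with these properties:*

1. *For each $v$ and all $l\ne l'$, we have $\pi_{ev}(l)=\pi_{ev}(l')$ for at most a fraction $\gamma$ of the edges $e$ at $v$.*
2. *Every fibre of every $\pi_{ev}$ has at most $t$ elements.*
3. *For every $\eta>0$, any set of $\eta|\mathcal V|$ vertices spans at least $\eta^2|\mathcal E|/2$ edges.*

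Let $\mathcal A$ be the subspace of those $a=(a_v)_{v\in\mathcal V}$, $a_v\in\mathbb R^R$, that satisfy

$$\sum_{l\in\pi_{ev}^{-1}(j)}a_v(l)=\sum_{l\in\pi_{ev'}^{-1}(j)}a_{v'}(l)\qquad(e=vv'\in\mathcal E,\ j\in[R']). \tag{15}$$

The next lemma is the decoding argument of [15,16]. We repeat it in the form we need.

**Lemma 2** *For all $B,\tau,\eta>0$ there are $\zeta,\gamma>0$ such that, in the NO case, every $a\in\mathcal A$ has fewer than $\eta|\mathcal V|$ vertices with $\|a_v\|\le B$ and $\|a_v\|_\infty\ge\tau$.*

*Proof* Choose, in this order,
$$N_1=4B^2/\tau^2,\quad \zeta=\eta^2/(4N_1^2),\quad N_2=16t^2B^2/\tau^2,\quad \gamma=\eta^2/(4N_2^2).$$
Suppose the set $\mathcal V_0$ of such vertices has size at least $\eta|\mathcal V|$. For $v\in\mathcal V_0$ let
$$L_v=\{l:|a_v(l)|\ge\tau/2\},\qquad L'_v=\{l:|a_v(l)|\ge\tau/(4t)\}.$$
Then $1\le|L_v|\le N_1$ and $|L'_v|\le N_2$. By properties 1 and 3, at least $(\eta^2/2-\gamma N_2^2)|\mathcal E|=\eta^2|\mathcal E|/4$ edges $e=vv'$ lie inside $\mathcal V_0$ and have $\pi_{ev}$ injective on $L'_v$ and $\pi_{ev'}$ injective on $L'_{v'}$.

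For such an edge, take $l$ with $|a_v(l)|\ge\tau$ and let $j=\pi_{ev}(l)$. The left side of (15) has modulus at least $3\tau/4$. On the right, the labels outside $L'_{v'}$ contribute at most $\tau/4$, and at most one other label occurs. That label must therefore exist and belong to $L_{v'}$. Labeling each $v\in\mathcal V_0$ independently and uniformly from $L_v$ thus satisfies an expected fraction at least $\zeta$ of the edges, a contradiction. ∎

**Theorem 3** *Fix $\mathcal R$, $\kappa$ and an obstruction at $\kappa$. For every sufficiently small $\eta>0$, it is NP-hard to distinguish instances of (1)–(4) with*
$$2\min F\le\Theta n\qquad\text{from those with}\qquad 2\min\hat F\ge(1-\eta)(\hat\Theta-\eta)n.$$
*This holds even if all entries of $\bar x$ are among the means $c_i$ of the tests. Consequently, if $\kappa>\kappa^*$ and NP ≠ RP, there is $\delta>0$ such that no randomized polynomial-time algorithm guarantees $\mathbb E\hat F(y)\le\min F+\delta n$.*

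*Proof* Let $H_{i1},H_{i2},\dots$ be independent copies of $Y_i-c_i$. For a vector $a$ of any finite dimension, put
$$\Gamma(a)=\frac1r\sum_i\mathbb E\,d_i\Big(c_i+\sum_la(l)H_{il}\Big)+k_1\bar\sigma^2\|a\|^2.$$
Define $\hat\Gamma$ in the same way with $\hat d_i$. Then $\hat\Gamma\ge0$, and $\Gamma=\Theta$ at every standard basis vector.

Choose $B$ with $k_1\bar\sigma^2B^2\ge\hat\Theta$. We claim that there is $\tau>0$, independent of the dimension, such that

$$\hat\Gamma(a)\ge\hat\Theta-\eta\qquad\text{whenever }\|a\|>B\text{ or }\|a\|_\infty<\tau. \tag{16}$$

This is clear for $\|a\|>B$. If the claim failed, there would be a sequence of vectors with $\hat\Gamma(a)<\hat\Theta-\eta$, $\|a\|_\infty\to0$ and $\|a\|\to s\le B$. By Lindeberg's theorem, $\sum_la(l)H_{il}$ converges in law to $s\sigma_ig$. Since $\hat d_i$ is continuous and nonnegative, (8) gives $\liminf\hat\Gamma(a)\ge\hat\Theta$, a contradiction.

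Take a Smooth Label Cover instance with the parameters that Lemma 2 provides for $B,\tau,\eta$. The probabilities of the tests are rational, so we can realize every $Y_i-c_i$ as a function $H_i$ on one finite uniform probability space $\Omega$. We use one variable for each
$$(v,i,z)\in\mathcal V\times[r]\times\Omega^R,$$
and give it the pair $(q_i,\hat q_i)$ and the entry $\bar x_{v,i,z}=c_i$. Thus $n$ is a constant multiple of $|\mathcal V|$. Define a linear map $J$ by
$$(Ja)_{v,i,z}=\sum_{l\in[R]}a_v(l)H_i(z_l).$$
It satisfies $\|Ja\|^2/n=\bar\sigma^2|\mathcal V|^{-1}\sum_v\|a_v\|^2$.

Let $\Pi$ be the orthogonal projector onto $J\mathcal A$, and set $Q=I-\Pi/(1+k_1)$. This matrix is rational and computable in polynomial time. Its eigenvalues lie in $\{1,\,k_1/(1+k_1)\}$, and $k_1/(1+k_1)\ge1/\kappa$. Moreover,
$$2f(x)=\min_{a\in\mathcal A}\big\{\|x-\bar x-Ja\|^2+k_1\|Ja\|^2\big\}.$$
Minimizing first over $x$, one coordinate at a time, gives
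$$\frac2n\min F=\min_{a\in\mathcal A}\frac1{|\mathcal V|}\sum_v\Gamma(a_v),\qquad \frac2n\min\hat F=\min_{a\in\mathcal A}\frac1{|\mathcal V|}\sum_v\hat\Gamma(a_v).$$

In the YES case, the basis vectors of a satisfying labeling form an element of $\mathcal A$, so the first quantity is at most $\Theta$. In the NO case, Lemma 2 and (16) show that the second is at least $(1-\eta)(\hat\Theta-\eta)$.

Finally, let $\kappa>\kappa^*$. Theorem 1 supplies an obstruction. Choose positive rationals $\eta,\delta,\vartheta$ with $\Theta+2\delta<\vartheta<(1-\eta)(\hat\Theta-\eta)$. Run the supposed algorithm and accept if $2\hat F(y)<\vartheta n$. A NO instance is never accepted. Since $\hat F\ge0$, Markov's inequality shows that a YES instance is accepted with probability at least $1-(\Theta+2\delta)/\vartheta>0$. Hence NP = RP. ∎

## 5 Explicit thresholds

In this section all charges vanish. A pair of rules is then a pair of sets $D\subseteq\hat D$, each a finite union of closed intervals, and $d,\hat d$ are the squared distances to them. Unless stated otherwise, $\mathcal R$ consists of one pair. The parameters $\theta,w\in(0,1)$ are rational.

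We begin with a sufficient and a necessary condition for GC.

**Lemma 3** *Suppose that for every $m\in(\operatorname{conv}D)\setminus\hat D$, the gaps $(a,b)$ of $D$ and $(\hat a,\hat b)$ of $\hat D$ that contain $m$ satisfy*

$$\kappa(m-\hat a)(\hat b-m)\le(m-a)(b-m). \tag{17}$$

*Then GC holds with $S=0$.*

*Proof* Given a test $Y$, let $X$ be a point of $D$ nearest to $Y$, and let $m=\mathbb EX$. Applying (6), suitably scaled, to $X-m$ and $Y-c$ gives
$$\mathbb E\,d(Y)+k\sigma^2\ge(m-c)^2+\operatorname{Var}(X)/\kappa.$$
If $m\in\hat D$, the right side is at least $\hat d(c)$. Otherwise $(X-a)(X-b)\ge0$ gives $\operatorname{Var}X\ge(m-a)(b-m)$. Let $\hat X$ take the values $\hat a,\hat b$ and have mean $m$. Then
$$\hat d(c)\le\mathbb E(\hat X-c)^2=(m-c)^2+(m-\hat a)(\hat b-m),$$
and (17) completes the proof. ∎

The next lemma uses tests with one rare value. Tests of varying sparsity are also used by Bhattiprolu [17], for a different problem.

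**Lemma 4** *Let $t_0\ne t_1$ be points of $D$, and suppose that $\hat d(u)=(u-t_0)^2$ for all $u$ near $c$. Then every $S$ admissible in GC satisfies*

$$(1-\mathbb ES^2)\Big(1-2\,\frac{c-t_0}{t_1-t_0}\Big)\ge1-\frac1\kappa. \tag{18}$$

*Proof* Translate so that $t_0=0$, and fix $h\in\mathbb R$. Let $Y=c+h$ with probability $p$, and $Y=c-ph/(1-p)$ otherwise. Then $\sigma^2=ph^2/(1-p)$. Comparing the first value with $t_1$ and the second with 0 gives
$$\mathbb E\,d(Y)\le c^2+\sigma^2+p(t_1^2-2t_1c-2t_1h).$$
The function $x\mapsto\hat d(c+x)-(c+x)^2$ vanishes near 0 and is $O(x^2)$. By dominated convergence, as $p\to0$,
$$\mathbb E\,\hat d(c+\sigma Sg)=c^2+\sigma^2\,\mathbb ES^2+o(p).$$
Insert both estimates in (7), divide by $p$ and let $p\to0$. This yields
$$(1+k)(1-\mathbb ES^2)h^2-2t_1h+t_1^2-2t_1c\ge0\qquad\text{for all }h.$$
The discriminant condition is (18). ∎

We record one more test. If $(-1,1)$ is a gap of $D$ and $(-w,w)$ is a gap of $\hat D$, then (6) and (7), with $Y=\pm\sigma_0$ equally likely, give

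$$\mathbb E\big[(w-\sigma_0S|g|)_+^2+k\sigma_0^2S^2\big]\le1/\kappa. \tag{19}$$

In particular, $S=0$ is admissible only if $\kappa\le w^{-2}$.

### 5.1 Minimum transaction levels

**Theorem 4** *Let $D=\{0\}\cup\bigcup_{l=1}^p[a_l,b_l]$, with $p\ge1$ and $0\notin[a_l,b_l]$. Let $\hat D=\{\tau t:\ \theta\le\tau\le1,\ t\in D\}$. Then $\kappa^*=1/\theta$.*

*Proof* By reflection, it suffices to check (17) for a gap $(a,b)$ of $D$ with $a\ge0$. Its part outside $\hat D$ is $(a,\theta b)$, which may be empty. For $\kappa=1/\theta$ and $m\ge0$ we have $\kappa(\theta b-m)\le b-m$. Lemma 3 gives $\kappa^*\ge1/\theta$.

Conversely, let GC hold at $\kappa$. Let $t_1$ be a nonzero point of $D$ of least modulus. For $0<\tau<\theta$, Lemma 4 applies with $t_0=0$ and $c=\tau t_1/2$. It gives $1-\tau\ge1-1/\kappa$. Letting $\tau\uparrow\theta$ yields $\kappa\le1/\theta$. ∎

For example, take the set $[-1,-0.01]\cup\{0\}\cup[0.01,1]$ of [1] in problem (1). Lowering the minimum level to $0.01/\kappa$ suffices, and no higher level does unless NP = RP.

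### 5.2 Gaps in a bounded set

Let $\gamma_0$ be the positive solution of $\mathbb E(\gamma_0-|g|)_+^2=1$. Numerically, $\gamma_0^2\approx2.61$.

**Theorem 5** *Let $D$ be bounded and have at least one gap. Let $\hat D$ be obtained by shrinking every gap about its midpoint by the factor $w$. Then $w^{-2}\le\kappa^*\le\gamma_0^2w^{-2}$, and $w^2\kappa^*\to\gamma_0^2$ as $w\to0$.*

*Proof* Condition (7) is invariant under affine changes of the line, so any given gap may be normalized to $(-1,1)$. For $\kappa=w^{-2}$ we have $\kappa(w^2-m^2)\le1-m^2$, and Lemma 3 gives the lower bound.

For the upper bound, apply Lemma 4 with $t_0=\max D$ and let $c\downarrow t_0$. This gives $\mathbb ES^2\le1/\kappa$. The function $x\mapsto(w-\sqrt x\,|g|)_+^2$ is convex and nonincreasing, and $\sigma_0\le1$. Hence (19) and Jensen's inequality give $\mathbb E(w\sqrt\kappa-|g|)_+^2\le1$, that is, $w\sqrt\kappa\le\gamma_0$.

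For the limit, fix $0<\gamma<\gamma_0$. Choose $\beta\in(0,1)$ and $\delta\in(0,1/2)$ with

$$\mathbb E\big(\gamma-\beta(1-2\delta)|g|\big)_+^2<(1-2\delta)^2. \tag{20}$$

Put $h=w/\gamma$, $\kappa=h^{-2}$ and $S\equiv\beta h$, so that $k(1-S^2)\ge h^2$. It suffices to prove, for all small $h$ and all tests, that

$$\mathbb E\,\hat d(T)\le\mathbb E\,d(Y)+h^2\sigma^2,\qquad T=c+\beta h\sigma g. \tag{21}$$

The constants below depend only on $D,\gamma,\beta,\delta$.

Let the gaps have midpoints $e_i$ and half-widths $\ell_i$, and let $d_0$ be the squared distance to $\operatorname{conv}D$. Then $\hat d=d_0+d_1$, where $d_1(u)=\sum_i(w\ell_i-|u-e_i|)_+^2$. Since $d_0$ is convex with 2-Lipschitz derivative,
$$\mathbb E\,d_0(T)\le d_0(c)+\beta^2h^2\sigma^2\le\mathbb E\,d(Y)+\beta^2h^2\sigma^2.$$
So (21) holds whenever $\mathbb E\,d_1(T)\le(1-\beta^2)h^2\sigma^2$. Because $d_1=O(h^2)$, this covers all $\sigma$ above a constant. It also covers the case where $|c-e_i|\ge\delta\ell_i$ for all $i$, since Chebyshev's inequality then gives $\mathbb E\,d_1(T)=O(h^4\sigma^2)$.

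In the remaining case $\sigma$ is bounded and, after normalizing the relevant gap, $|c|<\delta$. The function $\hat d(u)-(w-|u|)_+^2$ vanishes on $[-1,1]$ and is $O((u-c)^4)$. Also, $\mathbb E(w-|T|)_+^2$ is largest when $c=0$. Therefore
$$\mathbb E\,\hat d(T)\le h^2\,\mathbb E(\gamma-\beta\sigma|g|)_+^2+O(h^4).$$
If $\sigma\ge1-2\delta$, then (21) follows from (20). Otherwise $\mathbb E\,d(Y)\ge(1-|c|-\sigma)^2\ge\delta^2$, and (21) again holds for small $h$. ∎

### 5.3 One gap in the real line

Given $\kappa$, define $\alpha>0$ and $\omega=\omega(\kappa)>0$ by

$$\mathbb E\big[|g|(\alpha-|g|)_+\big]=\frac1{\kappa-1},\qquad \omega^2=\frac{\alpha}{\kappa\,\mathbb E(\alpha-|g|)_+}. \tag{22}$$

The first expectation increases continuously from 0 to $\infty$ with $\alpha$, so both are well defined. For $\kappa=2,10,100$, the values of $\omega$ are about $0.857$, $0.524$ and $0.244$.

We need two elementary inequalities.

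**Lemma 5** *(i) If $X\ge0$ is bounded and $0\le\ell\le\mathbb EX$, then*
$$\mathbb E\sinh X\ge\frac{\ell}{\sqrt{1+\ell^2}}\;\mathbb E\cosh X.$$
*(ii) If $r>0$ and $A=\int_0^re^{-x^2/2}dx$, then $A^2\ge(1-e^{-r^2/2})(1+A/r)$.*

*Proof* (i) Write $\ell=\sinh\vartheta$. Since $\cosh\ge1$, we have $\sinh(X-\vartheta)\ge X-\ell$. Thus $\mathbb E\sinh(X-\vartheta)\ge0$, and the addition formula gives the claim.

(ii) Put $z=e^{-r^2/2}$. Integrating over the two triangular halves of $[0,r]^2$ gives
$$A^2=2\int_0^1\frac{1-z^{1+t^2}}{1+t^2}\,dt,\qquad\text{while}\qquad \frac Ar=\int_0^1z^{t^2}dt.$$
For $p\in[0,1]$, concavity of $\tanh$ on $[0,\infty)$ gives $\frac{1-z^p}{1+z^p}\ge p\,\frac{1-z}{1+z}$. Hence
$$2(1-z^{1+p})=(1-z)(1+z^p)+(1+z)(1-z^p)\ge(1+p)(1-z)(1+z^p).$$
Set $p=t^2$, divide by $1+p$ and integrate. ∎

**Theorem 6** *Let $D=\mathbb R\setminus(-1,1)$ and $\hat D=\mathbb R\setminus(-w,w)$. Then $\kappa\le\kappa^*$ if and only if $w\le\omega(\kappa)$. Moreover, $w^3\kappa^*\to\sqrt{2\pi/3}$ as $w\to0$.*

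*Proof* Put $t_0=\omega/\alpha$ and
$$U(t)=\mathbb E(\omega-t|g|)_+^2+kt^2,\qquad t\ge0.$$
By (22),

$$\mathbb E\big[|g|(\omega-t_0|g|)_+\big]=kt_0. \tag{23}$$

So $t_0$ minimizes the convex function $U$, and $U(t_0)=\omega\,\mathbb E(\omega-t_0|g|)_+=1/\kappa$. By homogeneity, the left side of (19) is at least $(w/\omega)^2/\kappa$. Hence GC implies $w\le\omega$.

For the converse it suffices to verify (7) with $w=\omega$. We take $S$ to be the constant $s=t_0/\sigma_0$. Applying (6) pointwise gives $U(t_0)\ge\omega^2/\kappa$, so $\omega\le1$. By (23) and the strict Cauchy–Schwarz inequality, $U(t_0)>k(1+k)t_0^2$, so $s<1$.

Write $\rho=\sqrt{c^2+\sigma^2}$ and $T=c+s\sigma g$. Minkowski's inequality gives $\mathbb E\,d(Y)\ge(1-\rho)_+^2$. It is therefore enough to show that
$$\Psi(c,\sigma)=\mathbb E(\omega-|T|)_+^2-k(1-s^2)\sigma^2-(1-\rho)_+^2$$
is nowhere positive.

Suppose otherwise. The function $\Psi$ is continuous and even in $c$, and $\Psi(c,0)\le0$. Its positive superlevel sets are bounded, because $s<1$ and the first term tends to 0 as $|c|\to\infty$ with $\sigma$ bounded. So $\Psi$ has a positive maximum at a point with $c\ge0$ and $\sigma>0$. With $\chi(t)=\operatorname{sgn}(t)(\omega-|t|)_+$, the stationarity conditions at this point are

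$$\mathbb E\chi(T)=\frac{(1-\rho)_+}{\rho}\,c,\qquad s\,\mathbb E[g\chi(T)]+k(1-s^2)\sigma=\frac{(1-\rho)_+}{\rho}\,\sigma. \tag{24}$$

Multiplying them by $c$ and $\sigma$ and adding gives $\mathbb E[T\chi(T)]+k(1-s^2)\sigma^2=\rho(1-\rho)_+$. The left side is positive, so $\rho<1$. Substituting in $\Psi$, we obtain

$$\Psi=\omega\,\mathbb E(\omega-|T|)_+-(1-\rho). \tag{25}$$

Put $r=c/(s\sigma)$ and $a=\omega/(s\sigma)$. We reach a contradiction in each of three cases.

*Case (a): $c=0$.* The second equation of (24) reads
$$s\,\mathbb E\big[|g|(\omega-s\sigma|g|)_+\big]+k(1-s^2)\sigma+\sigma=1.$$
The first term is $s^2$-Lipschitz in $\sigma$, so the left side is strictly increasing. By (23), the solution is $\sigma=\sigma_0$. But $\Psi(0,\sigma_0)=U(t_0)-1/\kappa=0$.

*Case (b): $c>0$ and $\sigma\le\sigma_0$.* Here $a\ge\alpha$. Let $Z\ge0$ have density proportional to $(a-t)_+\phi(t)$. The ratio $(\alpha-t)_+/(a-t)$ is nonincreasing on $[0,a)$. Together with (22), this gives
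$$\mathbb EZ\ge\frac{\mathbb E[|g|(\alpha-|g|)_+]}{\mathbb E(\alpha-|g|)_+}=\omega s.$$
The density of $T/(s\sigma)$ at $\pm t$ is $\phi(t)e^{\pm rt-r^2/2}$. Lemma 5(i), with $X=rZ$ and $\ell=r\omega s=\omega c/\sigma$, yields
$$\frac{\mathbb E\chi(T)}{\mathbb E(\omega-|T|)_+}=\frac{\mathbb E\sinh(rZ)}{\mathbb E\cosh(rZ)}\ge\frac{\omega c}{\sqrt{\sigma^2+\omega^2c^2}}\ge\frac{\omega c}\rho.$$
By the first equation of (24), $1-\rho\ge\omega\,\mathbb E(\omega-|T|)_+$. Then (25) gives $\Psi\le0$.

*Case (c): $c>0$ and $\sigma>\sigma_0$.* Let $P(t)=t+\chi(t)=\operatorname{sgn}(t)\max\{|t|,\omega\}$, and put $H(x)=s^{-1}\mathbb EP(s\sigma(x+g))$. Then $H(0)=0$ and
$$H'(x)=s^{-1}\mathbb E\big[gP(s\sigma(x+g))\big]=\sigma\big(2a\phi(x)+\Pr(|x+g|>a)\big).$$
The first expression and (23) give $H'(0)\ge(1+k)t_0/s=1$. The second gives $H'(x)\ge e^{-x^2/2}H'(0)$. Thus $H'(r)\ge e^{-r^2/2}$ and $H(r)\ge A$. As $x\mapsto x^2/(1+x/r)$ is increasing on $[0,\infty)$, Lemma 5(ii) implies

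$$1-H'(r)\le\frac{H(r)^2}{1+H(r)/r}. \tag{26}$$

On the other hand, with $\eta=\sigma/\rho$, the equations (24) say that
$$H(r)=r\eta,\qquad s^2H'(r)=\eta-(1-s^2)\sigma/\sigma_0<\eta-1+s^2.$$
Since $1-\eta^2=s^2r^2\eta^2$, it follows that
$$1-H'(r)>\frac{1-\eta}{s^2}=\frac{r^2\eta^2}{1+\eta}=\frac{H(r)^2}{1+H(r)/r}.$$
This contradicts (26), and the equivalence is proved.

Finally, as $\alpha\to0$, the two expectations in (22) are asymptotic to $\sqrt{2/\pi}\,\alpha^3/6$ and $\sqrt{2/\pi}\,\alpha^2/2$. Hence $\kappa\,\omega(\kappa)^3\to\sqrt{2\pi/3}$ as $\kappa\to\infty$. Since $\omega$ is continuous and positive, $\omega(\kappa^*)=w$ for small $w$, and $\kappa^*\to\infty$ as $w\to0$. The stated limit follows. ∎

**Corollary 1** *Fix a rational $\kappa>1$, and consider $\min\{x^\top Qx:\ |x_j|\ge1\text{ for all }j\}$ with $\kappa^{-1}I\preceq Q\preceq I$. Every constant approximation ratio above $\omega(\kappa)^{-2}$ is achieved in expectation in randomized polynomial time. Every constant ratio below it is NP-hard. As $\kappa\to\infty$, this threshold is asymptotic to $(3/(2\pi))^{1/3}\kappa^{2/3}$.*

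*Proof* Apply Theorems 2 and 6 with a rational $w\le\omega$ close to $\omega$, and return $y/w$. The additive error is absorbed because the optimal value is at least $n/\kappa$.

For hardness, take $\hat D=D$, $k_1=k$ and the single test $Y=\pm\sigma_0$. Then $\Theta=1/\kappa$ and $\hat\Theta=\omega^{-2}/\kappa$. The pointwise bound used above to show $\omega\le1$ is strict almost surely, so $\omega<1$ and this is an obstruction. Theorem 3 applies with $\bar x=0$. ∎

*Remark 2* The threshold of a family can be much smaller than the thresholds of its members. The convex pair $D=\hat D=[0,\infty)$ has $\kappa^*=\infty$ by Lemma 3. Yet it forces $\mathbb ES^2\le1/\kappa$, by Lemma 4 with $t_0=0$ and $c\uparrow0$. If this pair is added to that of Theorem 6, the argument of Theorem 5 gives $\kappa^*\le\gamma_0^2w^{-2}$. Allowing sign-constrained variables thus lowers the threshold from order $w^{-3}$ to order $w^{-2}$.

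## 6 Conclusion

For convex quadratic objectives without coupling constraints, and for each fixed finite family of rules, we have determined when relaxed rules allow the original optimum to be matched in expectation, up to an arbitrarily small error, assuming NP ≠ RP. The answer is the one-dimensional inequality (7). When it holds, proximal steps along a Gaussian ray suffice. When it fails, finitely many of its tests produce an NP-hard family of instances.

Our analysis treats the coordinates separately. It remains open whether a comparable criterion exists in the presence of budget, return or cardinality constraints.
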